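# An Exact Sum-of-Squares Hierarchy for Rational Rate Performance at Regular Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract—** The rate performance of a rationally stable ordinary differential equation (ODE) is the best constant in an algebraically decaying bound on its solutions, for a prescribed power $p$ and gain $M$. Its known exact Lyapunov characterization is nonconvex, and the known Sum-of-Squares (SOS) relaxations are conservative. We give a hierarchy of semidefinite programs whose values converge to the exact rate performance at every gain above the minimal one. The result holds for polynomial vector fields and even $p$, under a regularity condition on the normal form. It applies on compact invariant semialgebraic neighborhoods of the equilibrium, and globally if the degree is at most $p+1$. Regularity allows oscillatory, neutral and exponentially stable modes, and holds whenever the nonlinearity is of order $p+1$. If the whole field is of order $p+1$, the error decays as a power of the degree. Some such condition is unavoidable: without it, no algorithm produces lower bounds within a fixed factor of the rate performance, even when the norm is a Lyapunov function. We also show that the conjectured conservatism factors $1/M$ and $1/M^2$ of the earlier relaxations are sharp.

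## I. Introduction

Solutions of a nonlinear ODE often approach a stable equilibrium more slowly than any exponential. This happens at a supercritical Hopf point, and in many systems with purely nonlinear damping. The usual quantitative description of such behavior is *rational stability* [3]. In the form studied by Jagt and Peet [1], [2], it requires
$$\|x(t)\|^p\le M\frac{\|x(0)\|^p}{1+kt\|x(0)\|^p}\tag{1}$$
for all initial states in a region $G$. For fixed $p$ and $M$, the best rate $k^*(M)$ is called the *rate performance*.

Building on Grüne [4], it is shown in [1] that $k^*(M)$ is the supremum of all $k$ for which a continuous function $V$ satisfies
$$M^{-1}\|x\|^p\le V\le\|x\|^p,\qquad \dot V\le -kV^2.\tag{2}$$
The last inequality is not linear in $V$. For computation, it is replaced in [1] by one of
$$\text{(i)}\ \ \dot V\le-k\|x\|^{2p},\qquad \text{(ii)}\ \ \dot V\le -kV\|x\|^p,\tag{3}$$
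and a polynomial certificate is sought by SOS programming. These replacements may reduce the certified rate by factors $1/M^2$ and $1/M$. The restriction to polynomials can cost more. Polynomial certificates for rational stability were studied in [8], but Liu and Fitzsimmons [9] have since found a stable homogeneous cubic field with no polynomial Lyapunov function.

This leaves two questions. First, can the exact rate performance be recovered by convex optimization? Second, can this be done for every polynomial vector field?

For the first question, we take $W=1/V$ as the unknown. Then (2) becomes
$$\|x\|^{-p}\le W\le M\|x\|^{-p},\qquad \dot W\ge k,\tag{4}$$
which is linear in $(W,k,M)$. The substitution is elementary. The work lies in showing that $W$, which is singular at the equilibrium, can be chosen rational with a denominator fixed in advance, and with SOS proofs of (4), at an arbitrarily small cost in $k$ and $M$.

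We prove this for even $p$ and for *$p$-regular* fields (Defn. 3), on the regions of Assumption 2. Regularity means that the normal form terms of degree below $p+1$ only shift the frequencies of the undamped modes. It holds for all three examples in [1]. We obtain:

- SOS programs whose values increase to $k^*(M)$ for every gain above the minimal one (Cor. 11);
- certificates that also capture the full region of a prescribed performance, up to an arbitrarily small change of rate and gain (Thm. 10);
- an error bound $O(d^{-c})$ at level $d$, provided $f(x)=O(\|x\|^{p+1})$ (Thm. 12).

The answer to the second question is negative. Without regularity, every algorithm that produces lower bounds on $k^*(2)$ has unbounded conservatism, already in a fixed dimension and degree (Thm. 13).

Earlier converse SOS results mostly concern stability rather than its optimal constants. Exponentially stable systems have polynomial and SOS Lyapunov functions on bounded sets [5], [6], with degrees studied in [7]. Closest to our work, Ahmadi and El Khadir [10] proved that stable homogeneous fields have rational Lyapunov functions with denominator $\|x\|^{2d}$, which SOS programming finds. Our denominators extend theirs. Gasanov [11] constructs polynomial and semialgebraic Lyapunov functions in several critical cases, and gives planar sinks that have none. Linear inequalities like (4) are familiar from optimal control [14] and peak estimation [15], where the certificates are not singular. We know of no earlier convergent hierarchy for rational rate performance.

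Korda [12] and Shevchenko, Liu and Liu [13] proved that stability of polynomial vector fields is undecidable. Thm. 13 differs in that stability is known in advance, and what cannot be obtained is an approximate rate.

## II. Problem Formulation and Methodology

### A. Notation

Throughout, $f:\mathbb R^n\to\mathbb R^n$ is polynomial with $f(0)=0$ and solution map $\phi(x,t)$. The power $p\ge2$ is an even integer, $\|\cdot\|$ is the Euclidean norm, and $\dot W:=\nabla W^Tf$. Forward invariance includes existence of solutions for all $t\ge0$. The letters $c,C$ denote positive constants that may change between occurrences.

### B. Problem Formulation: Computing Rate Performance Without Conservatism

**Definition 1** ([1])**.** The field $f$ is *rationally stable* on $G$ with power $p$, rate $k$ and gain $M$ if (1) holds for all $x(0)\in G$ and $t\ge 0$. The *rate performance* $k^*(M)$ is the supremum of such $k$. The *minimal gain* is $M_0:=\inf\{M\mid k^*(M)>0\}$.

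For $x\ne0$, define
$$W_{k,M}(x):=\inf_{t\ge0}\big\{M\|\phi(x,t)\|^{-p}-kt\big\}.\tag{5}$$
The solution from $x$ obeys (1) exactly when $W_{k,M}(x)\ge\|x\|^{-p}$. We denote the set of such $x\in G\setminus\{0\}$ by $G_{k,M}$. On this set, $1/W_{k,M}$ is the Yoshizawa-type converse function of [1]. The semigroup property gives
$$W_{k,M}(\phi(x,t))\ge W_{k,M}(x)+kt.$$

We consider both bounded and global problems.

**Assumption 2.** The set $G$ is forward invariant, and one of the following holds.

(a) $G=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}$ for polynomials $g_i$, with $g_1=R^2-\|x\|^2$. The origin is interior to $G$, and all solutions in $G$ converge to it.

(b) $G=\mathbb R^n$ and $\deg f\le p+1$.

Let $A$ be the Jacobian of $f$ at the origin. If (1) holds near the origin, then $e^{At}$ is bounded for $t\ge0$, which we assume from now on. Then $\mathbb R^n=E_c\oplus E_s$, where $A$ is Hurwitz on $E_s$ and semisimple with imaginary spectrum on $E_c$. The closure of $\{e^{At}|_{E_c}\mid t\ge0\}$ is a torus $\mathbb T$, with Lie algebra $\mathfrak t$.

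Fix $P\succ0$ such that $A^TP+PA\preceq0$ has kernel exactly $E_c$, and set
$$q(x):=x^TPx .$$
On $E_c$, the form $q$ is $\mathbb T$-invariant. If $A=0$, any $P\succ0$ will do.

The Poincaré–Dulac theorem [16] gives polynomial maps $u:\mathbb R^n\to E_c$ and $v:\mathbb R^n\to E_s$ of degree at most $p+1$, with $u+v=x+O(\|x\|^2)$, such that
$$\dot u=f_c(u)+R_c(x),\qquad \dot v=Av+B(x)v+R_s(x).\tag{6}$$
Here all terms are polynomial, $f_c$ commutes with $\mathbb T$, $B(0)=0$, and $R_c,R_s=O(\|x\|^{p+2})$. This form arises because resonant monomials in the first equation contain no stable variable, while those in the second contain at least one.

**Definition 3.** The field $f$ is *$p$-regular* if (6) can be chosen with
$$f_c(u)=\Omega(u)u+F(u),\tag{7}$$
where $\Omega:E_c\to\mathfrak t$ is polynomial, $\Omega(0)=A|_{E_c}$, and $F$ is homogeneous of degree $p+1$ and commutes with $\mathbb T$.

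Each of the following conditions implies $p$-regularity, for any number of stable modes.

1. $f(x)=Ax+O(\|x\|^{p+1})$.
2. $p=2$, and no three eigenvalues on the imaginary axis, with repetition allowed, sum to zero.
3. $E_c$ comes from one simple zero eigenvalue or one simple pair $\pm i\omega$, and the amplitude equation of the normal form has no term of degree below $p+1$.

The normal form is used only in the proofs. The SOS programs depend only on $f$, $p$, $P$ and the $g_i$.

Section III shows that (4) can be solved by a polynomial on a compactified state space. Section IV turns this polynomial into an SOS certificate. Section V proves the impossibility result, and Section VI gives examples.

## III. An Exact Convex Characterization of Rate Performance

### A. Sufficient Conditions

**Lemma 4.** Let $G$ be forward invariant. Let $W$ be $C^1$ on $\mathbb R^n\setminus\{0\}$, with $W\le M\|x\|^{-p}$ and $\dot W\ge k$ on $G\setminus\{0\}$. Then $W\le W_{k,M}$ on $G\setminus\{0\}$. In particular, (4) implies rational stability on $G$ with rate $k$ and gain $M$.

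*Proof.* We have $W(x)+kt\le W(\phi(x,t))\le M\|\phi(x,t)\|^{-p}$. ∎

### B. A Compactified State Space

To obtain a converse, we blow up the origin and compactify infinity. Let
$$\mathcal X:=\{z=(a,b,\theta)\in\mathbb R^{n+2}\mid a^2+b^2=1,\ q(\theta)=1\},\qquad r:=a/b,\qquad x:=r\theta .$$
The set $\{a=0\}$ lies over the origin and $\{b=0\}$ lies at infinity. Write $\mathbb R[\mathcal X]$ for the polynomial functions on $\mathcal X$.

Let $\nu$ be the least integer with $2\nu\ge\max\{p,\deg f-1\}$. With $f^{(j)}$ the homogeneous parts of $f$, define
$$\hat f:=\sum_{j\ge1}a^{j-1}b^{2\nu+1-j}f^{(j)}(\theta),\qquad \kappa:=\theta^TP\hat f,\qquad X:=(\kappa ab^2,\,-\kappa a^2b,\,\hat f-\kappa\theta).$$
The polynomial field $X$ is tangent to $\mathcal X$, and satisfies $Xr=\kappa r$ and $Xx=b^{2\nu}f(x)$. Denote its flow by $\Phi_s$. Set
$$\mathcal Lw:=Xw-p\kappa w,\qquad \tau:=a^pb^{2\nu-p},\qquad\alpha:=\|\theta\|^{-p}.$$
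If $W=r^{-p}w$, then $\mathcal Lw=\tau\dot W$. Hence (4) becomes
$$\alpha\le w\le M\alpha,\qquad \mathcal Lw\ge k\tau.\tag{8}$$

Let $\hat g_i:=b^{2\lceil\deg g_i/2\rceil}g_i(x)\in\mathbb R[\mathcal X]$ and $K:=\{z\mid \hat g_i\ge0\ \forall i\}$. In case (a), $b\neq0$ on $K$, and $K$ is the preimage of $G$. In case (b), $K=\mathcal X$ and $\tau=a^p$. In both cases $K$ is compact and forward invariant, it is a neighborhood of $\{a=0\}$, and $\{ab\ne0\}$ is dense in it.

Define
$$m_s(z):=\exp\Big(-p\int_0^s\kappa(\Phi_\sigma z)\,d\sigma\Big),\qquad T_s(z):=\int_0^sm_\sigma(z)\,\tau(\Phi_\sigma z)\,d\sigma .$$
If $ab\ne0$ and $s$ corresponds to the original time $t$, then $m_s=r^p/r(t)^p$ and $T_s=r^pt$. For smooth $\psi$,
$$\frac{d}{ds}\big[m_s\psi(\Phi_sz)-kT_s\big]=m_s\,(\mathcal L\psi-k\tau)(\Phi_sz).\tag{9}$$

We use the following standard smoothing result, proved in the Appendix.

**Lemma 5.** Let $\mathcal M$ be a first-order linear differential operator with smooth coefficients on a compact manifold. Let $K_0\subset O$, with $K_0$ compact and $O$ open. Let $h$ be locally Lipschitz on $O$, with $\mathcal Mh\ge\lambda$ almost everywhere for a continuous $\lambda$. Then for every $\epsilon>0$ there is a smooth $\tilde h$ with $|\tilde h-h|\le\epsilon$ and $\mathcal M\tilde h\ge\lambda-\epsilon$ on $K_0$. Moreover:

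1. If $h$ vanishes near a compact subset of $K_0$, then $\tilde h$ vanishes on a neighborhood of that subset which is independent of $\epsilon$.
2. Suppose $\lambda$ is smooth, $h$ has Lipschitz norm at most $\Lambda\ge1$ on the whole manifold, and $O$ contains the $\delta$-neighborhood of $K_0$, with $\delta\le1$. Then one can take $\epsilon=C\Lambda\delta$ and $\|\tilde h\|_{C^2}\le C\Lambda/\delta$, with $C$ independent of $h$, $\delta$ and $O$.

### C. Necessary Conditions Near the Equilibrium

For the rest of this section, we assume:

**(H)** $f$ is $p$-regular and Assumption 2 holds. Moreover, $f$ is rationally stable with rate $k>0$ and gain $M$, on a neighborhood of the origin in case (a) and on $\mathbb R^n$ in case (b).

Fix $0<k'<k_1<k$ and $M<M_1<M'$. Let $w^*:=r^pW_{k,M}(x)$. Statements about $w^*$ refer to points with $ab\ne0$. We have $w^*\le M\alpha$, and $w^*\ge\alpha$ for small $a$.

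The difficulty is at the set
$$Z:=\{z\in\mathcal X\mid a=0,\ \theta\in E_c\}.$$
Here $\tau=0$ and the flow is recurrent, so $\mathcal Lw\ge k\tau$ cannot be made strict. We therefore measure the margin by
$$\mu:=\|\xi\|^2,\qquad \xi:=(\xi_s,\ a^{p/2}),\qquad \xi_s:=b^p\,v(x)/r,$$
with $\xi_s$ written in a $q$-orthonormal basis of $E_s$. The entries of $\xi$ are polynomials with common zero set $Z$. Let $I\subset\mathbb R[\mathcal X]$ be the ideal they generate. Elements of $I^2$ are $O(\mu)$ on $\mathcal X$.

We first show that the averaged system $\dot u=F(u)$ inherits the performance of $f$, and certify it.

**Lemma 6.** Suppose $E_c\neq\{0\}$. There are $c>0$ and a $\mathbb T$-invariant function $H=h/q^{j+p/2}$ on $E_c\setminus\{0\}$, with $h$ a form of degree $2j$, such that at every $z=(0,b,\theta)\in Z$,
$$\limsup_{z'\to z}w^*(z')+2c\le H(\theta)<M_1\alpha(z),\qquad\nabla H(\theta)^TF(\theta)>k_1.\tag{10}$$

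*Proof.* Let $z_l\to z$ be a sequence realizing the upper limit, with $x_l=r_l\theta_l$. The solution from $x_l$ is bounded by $C|r_l|$ for all $t\geq 0$. The second equation in (6) then gives $\|v(t)\|\le C(\|v(0)\|+|r_l|^{p+2})$. Hence $v/r_l\to0$ uniformly in $t$.

Along this solution, set
$$\gamma_l(t):=\exp\int_0^t\Omega(u)\,dt'\in\mathbb T,\qquad y_l(s):=\frac{\gamma_l(t)^{-1}u(t)}{r_l}\Big|_{t=s/r_l^p}.$$
By (7), $y_l'=F(y_l)+O(r_l)$. Also, $y_l$ is uniformly bounded and $y_l(0)\to\theta$. Therefore the solution $\phi_F(\theta,s)$ of the averaged system exists for all $s\ge0$, and is the locally uniform limit of $y_l$.

Fix $s$, and pass to a subsequence with $\gamma_l(s/r_l^p)\to\gamma_0$. For fixed $L\ge0$, put $t_l:=s/r_l^p+L$. Then
$$r_l^pt_l\to s,\qquad \phi(x_l,t_l)/r_l\to e^{AL}\gamma_0\,\phi_F(\theta,s).$$
Use $t_l$ in (5), and recall that the matrices $e^{AL}$ are dense in $\mathbb T$. This gives
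$$\|\theta\|^{-p}\le\limsup_{z'\to z}w^*(z')\le H_k(\theta):=\inf_{s\ge0,\ \gamma\in\mathbb T}\big\{M\|\gamma\phi_F(\theta,s)\|^{-p}-ks\big\}.$$

Now take $k_2\in(k_1,k)$, and define $H_{k_2}$ on $E_c\setminus\{0\}$ by the same formula with rate $k_2$. It is even, $\mathbb T$-invariant and homogeneous of degree $-p$, and $H_k\le H_{k_2}\le M\|u\|^{-p}$. The expression being minimized is at least $(k-k_2)s$. So the infimum may locally be restricted to a bounded interval, and $H_{k_2}$ is locally Lipschitz. By the semigroup property, $\nabla H_{k_2}^TF\ge k_2$ wherever it is differentiable.

Choose $\delta>0$ with $(1+\delta)M<M_1$. For functions homogeneous of degree $-p$, the map $H\mapsto\nabla H^TF$ is a first-order operator on the ellipsoid $\{q=1\}\subset E_c$. Apply Lem. 5 there to $(1+\delta)H_{k_2}$, and approximate the result in $C^1$ by a polynomial. Then average over the group generated by $\mathbb T$ and $u\mapsto-u$. This group commutes with $F$ and preserves $q$ and $H_{k_2}$, so (10) holds for a sufficiently close approximation.

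Finally, an even polynomial agrees on the ellipsoid with a form $h$ of some degree $2j$. Its homogeneous extension of degree $-p$ is the required $H$. ∎

We next extend this certificate to a neighborhood of $Z$.

**Lemma 7.** There are $\psi_0\in\mathbb R[\mathcal X]$, $c>0$ and an open neighborhood $U_0\subset K$ of $Z$ such that $\mathcal L\psi_0-k_1\tau\in I^2$ and, on $U_0$,
$$0<\psi_0\le M_1\alpha,\qquad \psi_0\ge w^*+c,\qquad\mathcal L\psi_0-k_1\tau\ge c\mu .$$
Moreover, $X\mu\in I^2$, and $Z$ is Lyapunov stable for $X$.

*Proof.* The radical $\sqrt I$ contains $a$. It also contains the stable component $\theta_s$ of $\theta$, because $\xi_s\equiv\theta_s$ modulo $a$. If $E_c=\{0\}$, then $Z$ is empty and $I$ is the whole ring, and we take $\psi_0=0$ and $U_0=\emptyset$.

Otherwise, let $\mathcal O$ be the ring of fractions with denominators in $1+\sqrt I$. Its elements are smooth near $Z$. Each denominator is invertible modulo $I^j$, for every $j$. Hence every element of $\mathcal O$ is congruent to a polynomial modulo $I^j\mathcal O$, and a polynomial in $I^j\mathcal O$ lies in $I^j$.

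Since $b^2=1-a^2$, we have $1/b\in\mathcal O$, and thus $r,x,u/r\in\mathcal O$. Since $u/r\equiv\theta$ modulo $\sqrt I\,\mathcal O$, the element $q(u/r)$ is invertible in $\mathcal O$. Therefore
$$\psi_1:=H(u/r)-q(\xi_s)\in\mathcal O .$$

On $Z$ we have $\kappa=0$, $b^2=1$ and $B(x)=0$. Also $R_s/r\in a^{p+1}\mathcal O$. So (6) gives
$$X\xi_s=A\xi_s+E\xi,\tag{11}$$
where $E$ is a matrix over $\mathcal O$ that vanishes on $Z$. In addition, $Xa^{p/2}=\frac p2\kappa b^2a^{p/2}$. Thus $X$ and $\mathcal L$ preserve each $I^j\mathcal O$. In particular, $X\mu\in I^2$.

We have $H(u/r)=r^pH(u)$, and $\nabla H(u)^T\Omega(u)u=0$ by $\mathbb T$-invariance. Hence
$$\mathcal L\big(H(u/r)\big)=\tau\,\nabla H(u/r)^T\big(F(u/r)+R_c/r^{p+1}\big).$$
The factor multiplying $\tau$ lies in $\mathcal O$. By (10) it exceeds $k_1$ on $Z$, since $R_c/r^{p+1}$ vanishes there. By (11),
$$\mathcal L(-q(\xi_s))=-\xi_s^T(A^TP+PA)\xi_s+o(\mu)\quad\text{near }Z.$$
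Therefore $\mathcal L\psi_1-k_1\tau$ lies in $I^2\mathcal O$ and is at least $c\mu$ near $Z$.

Let $\psi_0$ be a polynomial congruent to $\psi_1$ modulo $I^3\mathcal O$. This changes $\mathcal L\psi_1$ by $O(\mu^{3/2})$, so both properties persist. Since $\psi_0=H(\theta)$ on $Z$, the remaining bounds follow from (10) and compactness of $Z$.

For stability, (11) gives $Xq(\xi_s)\le-c\,q(\xi_s)+a^p$ near $Z$. By (1), $|r|$ never exceeds $C$ times its initial value. Hence $\mu$ stays small if it starts small. ∎

### D. Necessary Conditions on the Prescribed Region

We now extend the local certificate to all of $K$.

**Theorem 8.** Under (H), there are $w\in\mathbb R[\mathcal X]$ and $c>0$ such that $\mathcal Lw-k'\tau\in I^2$ and, on $K$,
$$w^*+c\le w<M'\alpha,\qquad\mathcal Lw-k'\tau\ge c\mu .$$

*Proof.* **Step 1: A larger region.** In case (a), let $G^+$ be the forward orbit of a compact neighborhood of $G$ inside the region of attraction. This set is compact and forward invariant. In case (b), let $G^+=\mathbb R^n$. Let $K^+\subset\mathcal X$ be the corresponding set, so that $K\subset\operatorname{int}K^+$. On $G^+\setminus\{0\}$,
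$$\|\phi(x,t)\|\le C\|x\|,\qquad W_{k,M}(x)\ge-C\|x\|^{-p}.\tag{12}$$
This is immediate where (1) holds. In case (a), the remaining initial states are bounded away from zero, and their solutions reach the neighborhood in (H) within a uniform time. By (12) and continuity, $m_{s'}\ge c\,m_s$ on $K^+$ whenever $s'\ge s\ge0$.

Let $\chi_0$ be a smooth cutoff supported in $U_0$ and equal to one on a neighborhood $U_1$ of $Z$. Set
$$\psi:=\chi_0\psi_0+(1-\chi_0)M\alpha.$$
Then $\psi>0$ and $w^*\le\psi\le M_1\alpha$ on $K^+$. By Lem. 7, there is an open neighborhood $U$ of $Z$ whose forward orbits stay in $U_1$.

**Step 2: A Lipschitz certificate.** On $K^+$, define
$$J_s(z):=m_s\psi(\Phi_sz)-k_1T_s,\qquad w_1(z):=\inf_{s\ge0}J_s(z).$$
Since $\psi\ge w^*$ and $W_{k,M}(\phi(x,t))-kt\ge W_{k,M}(x)$, we have
$$m_s\psi(\Phi_sz)-kT_s\ge w^*(z)\ge-C.\tag{13}$$
The bound by $-C$ extends to all of $K^+$ by continuity. It follows that $J_s\ge w^*$. It also follows that
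$$J_s=\tfrac{k_1}{k}\big(m_s\psi(\Phi_sz)-kT_s\big)+\big(1-\tfrac{k_1}{k}\big)m_s\psi(\Phi_sz)\ge c\,m_s-C .$$

Every orbit in $K^+$ either enters $U$ or has $m_s\to\infty$:

- If $ab\ne0$, the solution converges to the origin, so $m_s\to\infty$.
- If $a=0$, then $\theta$ follows the normalized linear flow. Either $\theta\in E_s$ and $m_s\to\infty$, or the orbit approaches $Z$.
- If $b=0$, we are in case (b) and $\tau=1$. Then $T_s\ge cs$, and (13) forces $m_s\to\infty$.

If $\Phi_Sz\in U$, then by (9), $J_s(z')$ is nondecreasing in $s\ge S$ for all $z'$ near $z$. If instead $m_S(z)$ is large enough, then $J_s(z')>J_0(z')$ for all $s\ge S$ and all $z'$ near $z$. So the infimum is locally over a bounded interval, and $w_1$ is locally Lipschitz on $\operatorname{int}K^+$.

We have $w^*\le w_1\le M_1\alpha$, and $w_1=\psi_0$ on $U$. The semigroup property gives $w_1(z)\le m_sw_1(\Phi_sz)-k_1T_s$. Hence $\mathcal Lw_1\ge k_1\tau$ almost everywhere.

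**Step 3: A strict margin.** Take smooth cutoffs $\chi,\chi_1$ supported in $U$, with $\chi=1$ on an open neighborhood $U_2$ of $Z$ and $\chi_1=1$ on $\operatorname{supp}\chi$. Put $w_2:=w_1+\delta(1-\chi)$. Almost everywhere,
$$\mathcal Lw_2-k'\tau\ \ge\ \lambda_\delta:=(k_1-k')\tau+c\mu\chi_1+\delta\,\mathcal L(1-\chi).$$
We have $\lambda_0\ge0$. At a zero of $\lambda_0$ in $K\setminus U_2$, we have $a=0$, $\theta\notin E_c$ and $z\notin\operatorname{supp}\chi$. At such a point,
$$\mathcal L(1-\chi)=-p\,\theta^TPA\theta>0.$$
By compactness, $\lambda_\delta>0$ on $K\setminus U_2$ for small $\delta>0$. On $U_2$, $\lambda_\delta\geq c\mu$. Thus $\lambda_\delta\ge c\mu$ on $K$, with a smaller $c$.

For small $\delta$ we also have $w_2<M'\alpha$. Finally, $w_2\ge w^*+c$. This holds on $\operatorname{supp}\chi$ by Lem. 7, and elsewhere because $w_2=w_1+\delta$.

**Step 4: A polynomial certificate.** Apply Lem. 5 to $w_2-\psi_0$, which vanishes on $U_2$. The smoothed function vanishes on a fixed neighborhood of $Z$, so it equals $\mu\eta$ with $\eta$ smooth. Outside that neighborhood, $\mu$ is bounded below. So for small $\epsilon$, the function $\psi_0+\mu\eta$ satisfies the inequalities of the theorem.

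Let $\tilde\eta$ be a polynomial close to $\eta$ in $C^1$, and set $w:=\psi_0+\mu\tilde\eta$. Since $X\mu\in I^2$,
$$|\mathcal L(\mu(\tilde\eta-\eta))|\le C\mu\,\|\tilde\eta-\eta\|_{C^1},$$
so the inequalities persist. Finally,
$$\mathcal Lw-k'\tau=(\mathcal L\psi_0-k_1\tau)+(k_1-k')\tau+\mu\,\mathcal L\tilde\eta+\tilde\eta\,X\mu\ \in I^2 .\qquad∎$$

## IV. SOS Conditions for Exact Rate Analysis

### A. The Hierarchy and Its Convergence

Let $D:=q(1+q)$. Let $\Sigma_d[G]$ be the set of polynomials $s_0+\sum_is_ig_i$, where the $s_i$ are SOS and each term has degree at most $4d+2\nu+4$. In case (b) there are no $g_i$.

We search for $W=N/D^d$, with $N$ a polynomial of degree at most $4d$. Clearing denominators in (4) gives
$$\|x\|^pN-D^d\in\Sigma_d[G],\tag{14a}$$
$$MD^d-\|x\|^pN\in\Sigma_d[G],\tag{14b}$$
$$D\,\nabla N^Tf-d\,N\,\nabla D^Tf-kD^{d+1}\in\Sigma_d[G].\tag{14c}$$
These constraints are jointly affine in $(N,k,M)$. Thus the supremum $k_d(M)$ of the feasible rates is the value of one semidefinite program, and no bisection is needed. Replacing $N$ by $DN$ and applying Lem. 4 shows that
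$$k_d(M)\le k_{d+1}(M)\le k^*(M).$$

Let $\mathcal Q$ be the set of $\sigma_0+\sum_i\sigma_i\hat g_i$, with the $\sigma_i$ sums of squares in $\mathbb R[\mathcal X]$. It is Archimedean, because the equations of $\mathcal X$ bound $z$. We use two Positivstellensätze.

- A polynomial that is positive on $K$ lies in $\mathcal Q$ [17].
- A symmetric polynomial matrix that is positive definite on $K$ equals $B_0^TB_0+\sum_i\hat g_iB_i^TB_i$ on $\mathcal X$, for some polynomial matrices $B_i$ [18].

The next lemma, proved in the Appendix, returns such certificates to the original variables. Let $\Gamma$ be the group generated by $(a,b,\theta)\mapsto(-a,b,-\theta)$ and $(a,b,\theta)\mapsto(a,-b,-\theta)$. Write $\bar w$ for the $\Gamma$-average of $w$, which is a function of $x\neq 0$.

**Lemma 9.** Let $w\in\mathbb R[\mathcal X]$. Suppose $M-\|\theta\|^pw$ and $\mathcal Lw-k\tau$ lie in $\mathcal Q$. Then for some $d$, we have $q^{-p/2}\bar w=N/D^d$ with $N$ satisfying (14b) and (14c). If also $\|\theta\|^pw-1\in\mathcal Q$, then (14a) can be satisfied too. If $w$ and the multipliers $\sigma_i$ have degree at most $j$, one can take $d\le C(1+j)$.

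We can now prove the main result.

**Theorem 10.** Assume (H), and let $0<k'<k$ and $M'>M$. Then there are $d$ and $N$ satisfying (14b) and (14c) with rate $k'$ and gain $M'$, such that $W=N/D^d$ obeys
$$W_{k,M}\le W\le W_{k',M'}\quad\text{on }G\setminus\{0\}.$$
Consequently,
$$G_{k,M}\subseteq\{x\in G\setminus\{0\}\mid\|x\|^pW(x)\ge1\}\subseteq G_{k',M'}.$$
If $f$ is rationally stable on all of $G$ with rate $k$ and gain $M$, then (14a) can be satisfied as well.

*Proof.* Take $w$ from Thm. 8, and let $\ell:=\mathcal Lw-k'\tau$. Since $\ell\in I^2$, we can write $\ell=\xi^TS\xi$ with $S$ a symmetric polynomial matrix.

We claim that $S\succ0$ on $Z$. Near a point of $Z$, the functions $(\xi_s,a)$ are part of a coordinate system on $\mathcal X$. So $\xi/\|\xi\|$ takes every direction, up to sign, arbitrarily close to that point. The set $Z$ is interior to $K$, where $\xi^TS\xi\ge c\|\xi\|^2$. The claim follows by continuity.

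Now, as in Finsler's lemma, set
$$S_\rho:=S+\rho\,\big(\|\xi\|^2\mathrm{Id}-\xi\xi^T\big).$$
For a unit vector $y$, the added quadratic form is nonnegative. It vanishes only if $\xi=0$ or $y$ is parallel to $\xi$. In both cases $y^TSy>0$ on $K$. By compactness, $S_\rho\succ0$ on $K$ for large $\rho$. Since $\ell=\xi^TS_\rho\xi$, the matrix Positivstellensatz gives $\ell\in\mathcal Q$.

The polynomial $M'-\|\theta\|^pw$ is positive on $K$, so it lies in $\mathcal Q$. If (1) holds on all of $G$, then $w^*\ge\alpha$, so $w\ge\alpha+c$ on $K$ and $\|\theta\|^pw-1\in\mathcal Q$. Lem. 9 now gives $N$.

Since $w^*$ is $\Gamma$-invariant, $\bar w\ge w^*$, which means $W\ge W_{k,M}$. The upper bound on $W$ is Lem. 4. ∎

**Corollary 11.** Let $f$ be $p$-regular, let Assumption 2 hold, and suppose $M_0<\infty$. Then, for every $M>M_0$,
$$\lim_{d\to\infty}k_d(M)=k^*(M).$$

*Proof.* For $M>M_0$,
$$k^*(M)=\inf_{x\in G\setminus\{0\},\ t>0}\frac{M\|\phi(x,t)\|^{-p}-\|x\|^{-p}}{t}.$$
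This is finite and concave in $M$, and hence continuous on $(M_0,\infty)$. Thm. 10 gives $\lim_dk_d(M)\ge k^*(\tilde M)$ for each $\tilde M\in(M_0,M)$. Let $\tilde M\uparrow M$. ∎

In particular, the exact conditions (2) are then satisfied by a rational function $V=D^d/N$, for every $M>M_0$ and $0<k<k^*(M)$.

### B. Rate of Convergence

When $f$ has no terms of degree below $p+1$, the convergence can be quantified. We use the effective Positivstellensatz of Baldi and Mourrain [19]. For the fixed Archimedean description of $K$ and a fixed cube containing $\mathcal X$, it has the following consequence. A polynomial $h$ that is positive on $K$ has a representation in $\mathcal Q$ of degree at most
$$C\big((1+\deg h)\,\|h\|_\infty/\min\nolimits_Kh\big)^C,$$
where $\|h\|_\infty$ is the maximum of $|h|$ on the cube.

**Theorem 12.** Let $f(x)=O(\|x\|^{p+1})$, let Assumption 2 hold, and let $M>M_0$. There are $c,C>0$ such that, for all large $d$,
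$$0\le k^*(M)-k_d(M)\le Cd^{-c}.$$

*Proof.* Here $X$, $\kappa$ and $\tau$ are divisible by $a^p$. Divide them by $a^p$, and write $\mathcal L_0=\mathcal L/a^p$ and $\tau_0=\tau/a^p$. Then $\tau_0\ge c$ on $K$. In this proof, $\Phi_s$, $m_s$ and $T_s$ refer to the divided quantities.

Let $k:=k^*(M)$. By (1) and continuity,
$$M\alpha(\Phi_sz)\,m_s-kT_s\ge\alpha(z)\quad\text{on }K.$$
Thus $m_s\ge c+c\int_0^sm_\sigma\,d\sigma$, and so $m_s\ge ce^{cs}$.

For small $\epsilon>0$, put $J_s:=M\alpha(\Phi_sz)m_s-(k-\epsilon)T_s$. On $K$, we have $J_s\ge\alpha$ and $J_s\ge c\epsilon\,m_s$. So $J_S\ge J_0+1$ on $K$ for some $S\le C\log(1/\epsilon)$.

By Grönwall's inequality, the functions $J_s$ with $s\le S$ have Lipschitz norm at most $e^{C(1+S)}\le\epsilon^{-C}$ on $\mathcal X$. The same is true of $w_1:=\min_{0\le s\le S}J_s$, and $\alpha\le w_1\le M\alpha$ on $K$. Within distance $\epsilon^C$ of $K$ we still have $J_S>J_0$, so the minimum is not attained at $S$. The semigroup property therefore gives $\mathcal L_0w_1\ge(k-\epsilon)\tau_0$ almost everywhere on this neighborhood.

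Smooth $w_1$ by Lem. 5(2), and extend the result to the cube with $C^2$ norm at most $\epsilon^{-C}$. Bernstein polynomials of coordinate degree $j$ approximate a $C^2$ function in $C^1$ to within $Cj^{-1/2}$ times its $C^2$ norm. We obtain a polynomial $w_2$, whose degree and $C^1$ norm on the cube are at most $\epsilon^{-C}$, such that on $K$,
$$\alpha-C\epsilon\le w_2\le M\alpha+C\epsilon,\qquad\mathcal L_0w_2\ge(k-C\epsilon)\tau_0 .$$

Since $M>M_0$, Thm. 8 gives a fixed polynomial $w_0$ with $\alpha<w_0<M\alpha$ and $\mathcal L_0w_0>0$ on $K$. Set $w:=(1-C_1\epsilon)w_2+C_1\epsilon w_0$. For suitable constants $C_1$ and $C_2$, the three polynomials
$$\|\theta\|^pw-1,\qquad M-\|\theta\|^pw,\qquad\mathcal L_0w-(k-C_2\epsilon)\tau_0$$
are at least $\epsilon$ on $K$. By [19], they have representations in $\mathcal Q$ of degree at most $\epsilon^{-C}$. Multiply the last by the square $a^p$ and apply Lem. 9. This gives $k_d(M)\ge k-C_2\epsilon$ for all $d\ge\epsilon^{-C}$. ∎

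For a fixed system of this kind, accuracy $\epsilon$ is therefore reached by a semidefinite program of size polynomial in $1/\epsilon$.

## V. Unbounded Conservatism Without Regularity

We now show that regularity cannot simply be dropped, for (14) or for any other method. As in [12], the output of an auxiliary system is used as a radial rate. The passage from integer to real variables follows an idea of Richardson [21].

**Theorem 13.** There are $n$ and an even $p$ with the following property. Let $G$ be the closed unit ball. Let $\mathcal F$ be the class of fields on $\mathbb R^n$ of degree $p+1$, with rational coefficients, for which $V=\|x\|^p$ satisfies (2) on $G$ with gain $1$ and some positive rate. Then for no $C_0\ge1$ is there an algorithm which, given $f\in\mathcal F$, lists rational numbers whose supremum lies in $[k^*(2)/C_0,\ k^*(2)]$.

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there are $m$ and $d_0$ with the following property. Among the integer polynomials $\Delta$ in $m$ variables of degree at most $d_0$, those with no zero in $\mathbb Z^m$ cannot be enumerated by an algorithm.

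Given $\Delta$, compute an integer $C_\Delta>0$ such that $L(\lambda):=C_\Delta(1+\|\lambda\|^2)^{d_0}$ satisfies
$$|\Delta(\lambda)-\Delta(\lambda')|^2\le L(\lambda)\|\lambda-\lambda'\|^2$$
whenever $\lambda'$ is a lattice point nearest to $\lambda\in\mathbb R^m$.

**An auxiliary system.** Let $\zeta=(\lambda,\eta,z_0,\dots,z_m)\in\mathbb R^m\times\mathbb R\times\mathbb C^{m+1}$ and $\lambda_0:=1$. Define $d\zeta/d\sigma=Y(\zeta)$ by
$$\lambda'=0,\qquad\eta'=0,\qquad z_j'=i\lambda_j\,h\,z_j,\qquad h:=1+\eta^2|z_0-1|^2 .$$
The field $Y$ has degree $6$ and preserves $\|\zeta\|$. Define the output
$$E(\zeta):=2\Delta(\lambda)^2+2L(\lambda)\sum_{j=1}^m|z_j-1|^2 .$$
In the clock $\vartheta$ given by $d\vartheta=h\,d\sigma$, we have $z_j=z_j(0)e^{i\lambda_j\vartheta}$. The function $h\ge1$ is $2\pi$-periodic in $\vartheta$.

Suppose $\Delta$ has no integer zero. For every orbit,
$$|z_j(\vartheta)-1|^2+|z_j(\vartheta+2\pi)-1|^2\ge2\operatorname{dist}(\lambda_j,\mathbb Z)^2 .$$
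This is clear if $|z_j|<\frac12$. Otherwise it follows from $|e^{2\pi i\lambda_j}-1|\ge4\operatorname{dist}(\lambda_j,\mathbb Z)$. So the $\sigma$-average of $E$ over two clock periods is at least
$$2\Delta(\lambda)^2+2L(\lambda)\|\lambda-\lambda'\|^2\ge\Delta(\lambda')^2\ge1.$$
Two periods last at most $4\pi$, and $E\ge0$. Hence, on every interval of every orbit,
$$\int(E-1)\,d\sigma\ge-4\pi.\tag{15}$$

Suppose instead that $\lambda$ is an integer zero of $\Delta$, and take all $z_j(0)=1$. The orbit is periodic, and $E=0$ at $\vartheta=0$. As $\eta\to\infty$, the normalized measure $d\vartheta/h$ concentrates at $\vartheta=0$. So there are periodic orbits on which the average of $E$ is arbitrarily small.

**The vector field.** Fix an even $p\ge\max\{14,4d_0+4\}$ and a rational $\delta\in(0,1)$. For $x=(\rho,y)$, with $\rho$ scalar, set
$$\dot\rho=-\beta\rho,\qquad\dot y=-2\beta y+13p\,\rho^{14}\,Y(y/\rho^2),\qquad \beta:=\delta\rho^p+\|y\|^p+\rho^pE(y/\rho^2).$$
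This field is polynomial of degree $p+1$, with rational coefficients. For $\rho\ne0$, the variable $\zeta=y/\rho^2$ follows $Y$ in the time $d\sigma=13p\,\rho^{12}\,dt$. The quantities $|\rho|$ and $\|y\|/|\rho|$ are nonincreasing, and
$$\frac{d}{dt}\|x\|^{-p}\ge p\beta\|x\|^{-p}.$$
Put $c_0:=2^{-p/2}$. Since $\beta\ge\delta c_0\|x\|^p$, the field belongs to $\mathcal F$.

**No integer zero.** While $\|y\|\ge|\rho|$, we have $\beta\|x\|^{-p}\ge c_0$. After the first time $t_1$ at which $\|y\|\le|\rho|$, we have $\beta\|x\|^{-p}\ge c_0E(\zeta)$.

The weight $dt/d\sigma$ is positive and nondecreasing. So for $t\geq t_1$, (15) and the second mean value theorem give
$$\int_{t_1}^t(E-1)\,dt'\ge-\frac{4\pi}{13p\,\rho(t)^{12}}\ge-\frac{\|x(t)\|^{-p}}{p\,c_0}.$$
The last step uses $\rho^{-12}\le\rho^{-p}\le c_0^{-1}\|x\|^{-p}$ on $G$. It follows that, for all $t\ge0$,
$$2\|x(t)\|^{-p}\ge\|x(0)\|^{-p}+pc_0t.$$
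Hence $k^*(2)\ge pc_0$.

**An integer zero.** Choose a periodic orbit on which $E$ has average below $\delta$. Start on it with $\rho>0$ small enough that $x(0)\in G$. Then
$$\frac{d}{dt}\rho^{-p}=p\big(\delta+\rho^p\|\zeta\|^p+E(\zeta)\big).$$
Thus $\rho\to0$ and $\rho^{-p}=O(1+t)$. The integrals $\int(E-\delta)\,d\sigma$ over intervals are bounded above. The second mean value theorem then gives
$$\int_0^t(E-\delta)\,dt'\le C\rho(t)^{-12}=o(t).$$
Therefore $\|x(t)\|^{-p}\le\rho(t)^{-p}\le2p\delta t+o(t)$, and $k^*(2)\le4p\delta$.

**Conclusion.** Suppose the algorithm exists, and choose $\delta<c_0/(4C_0)$. It lists a number above $4p\delta$ if and only if $\Delta$ has no integer zero. This enumerates those $\Delta$, a contradiction. ∎

These fields have $A=0$, so we may take $P=\mathrm{Id}$. Feasibility of (14) at a rational rate is then decidable. Hence Cor. 11 itself is false without regularity.

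## VI. Examples

The examples are worked analytically.

### A. Sharpness of the Conservatism Factors

For $M>1$ and $\Lambda>0$, let $q:=x_1^2/M+x_2^2$, and consider
$$\dot x=\Lambda x_1x_2\begin{bmatrix}Mx_2\\-x_1\end{bmatrix}-\tfrac12\,q\,x,\qquad p=2,\quad G=\mathbb R^2 .$$
Here $\dot q=-q^2$. So $W=1/q=(1+q)/D$ solves (14) at level $d=1$, with rate $1$ and gain $M$. On the invariant $x_1$-axis, $\|x(t)\|^{-2}=\|x(0)\|^{-2}+t/M$, which shows that no larger rate is possible. Hence $k_1(M)=k^*(M)=1$.

Condition (3)(ii), together with the bounds on $V$ in (2), implies
$$\|x(t)\|^2\le M\|x(0)\|^2\exp\Big(-k\int_0^t\|x\|^2\Big).$$
On the $x_1$-axis, $\|x(t)\|^2=\|x(0)\|^2\exp\big(-\frac1M\int_0^t\|x\|^2\big)$, and the integral diverges. So $k\le1/M$ for every continuous $V$. The choice $V=q$ attains this value.

Condition (3)(i) implies $k\int_0^\infty\|x\|^4\,dt\le\|x(0)\|^2$. With $s:=x_1^2/(Mq)$, we have
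$$\|x\|^2=q\,(1+(M-1)s),\qquad\dot s=2\Lambda Mq\,s(1-s).$$
If $s(0)>0$, then $s(t)\uparrow1$ for each $t>0$ as $\Lambda\to\infty$. The integral therefore tends to $M^2q(0)$. Letting $s(0)\downarrow0$ shows that the best rate under (3)(i) tends to $1/M^2$, the value that $V=q$ certifies.

Thus both scaling factors conjectured in [1] are sharp in the worst case, for every $M>1$.

### B. A System with No Polynomial Certificate

The homogeneous cubic field of [9] is globally asymptotically stable. By homogeneity, it is globally rationally stable with $p=2$. The polynomial SOS programs of [1] certify no positive rate for it at any degree, because the lowest-order part of a feasible $V$ would be a homogeneous polynomial Lyapunov function. The field is $2$-regular, however. By Thm. 12, the programs (14) converge to its exact global rate performance with error $O(d^{-c})$, for every $M>M_0$.

## VII. Conclusion

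Passing to the reciprocal of the Lyapunov function makes the exact conditions for rational rate performance linear. For $p$-regular polynomial fields, on the regions of Assumption 2, the resulting SOS hierarchy loses nothing in the limit at any gain above the minimal one. For general polynomial fields, no algorithm has bounded conservatism.

Several cases remain open. We do not claim convergence at $M=M_0$, and the error bound is proved only for fields that vanish to order $p+1$. Regularity is sufficient for exactness but is not claimed to be necessary, so there may be other classes of degenerate equilibria for which the hierarchy is exact.

## Appendix: Proofs of Lemmas 5 and 9

*Proof of Lemma 5.* Write $\mathcal M=Y+c_*$, with $Y$ a vector field and $c_*$ a function. Take a fixed smooth partition of unity $\chi_i$ near $K_0$, subordinate to coordinate charts. For part 2, take it on the whole manifold.

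In chart $i$, let $h_i:=h*\varrho$, where $\varrho\geq0$ is a mollifier whose radius is a small multiple of $\delta$. Set $\tilde h:=\sum_i\chi_ih_i$. With $\Lambda$ the Lipschitz norm of $h$ near $K_0$, we have $h_i-h=O(\Lambda\delta)$ and
$$Yh_i(z)-\big((Yh)*\varrho\big)(z)=\int\big(Y(z)-Y(y)\big)\cdot\nabla h(y)\,\varrho(z-y)\,dy=O(\Lambda\delta).$$
On $K_0$, we also have $\sum_i(Y\chi_i)h_i=\sum_i(Y\chi_i)(h_i-h)=O(\Lambda\delta)$. Therefore
$$\mathcal M\tilde h\ge\sum_i\chi_i\,(\lambda*\varrho)-C\Lambda\delta\quad\text{on }K_0 .$$
Letting $\delta\to0$ proves the first claim. Part 1 holds because mollification enlarges supports by at most $C\delta$. Part 2 follows from the estimates above, together with $\lambda*\varrho-\lambda=O(\delta)$ and $\|h_i\|_{C^2}\le C\Lambda/\delta$. ∎

*Proof of Lemma 9.* The group $\Gamma$ commutes with $X$ and preserves $\kappa$, $\tau$, $\|\theta\|$ and the $\hat g_i$. We may therefore average all the given identities over $\Gamma$.

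An invariant polynomial is a combination of monomials $a^ib^l\theta^\beta$ with $i\equiv l\equiv|\beta|\pmod 2$. Since $a^2=q/(1+q)$ and $b^2=1/(1+q)$, where $q=q(x)$,
$$a^ib^l\theta^\beta=x^\beta\,q^{(i-|\beta|)/2}\,(1+q)^{-(i+l)/2}.$$
So an invariant polynomial of degree at most $2j$ becomes a polynomial in $x$ after multiplication by $D^j$. That polynomial has degree at most $4j$, because the original function is bounded. In particular, $N:=D^dq^{-p/2}\bar w$ is a polynomial of degree at most $4d$ for large $d$.

Next consider a square $h^2$. Decompose $h=\sum_eh_e$, where $e\in\{1,a,b,ab\}$ and $h_e$ transforms under $\Gamma$ in the same way as $e$. The average of $h^2$ is
$$\sum_eh_e^2=\sum_e(eh_e)^2/e^2.$$
Each $eh_e$ is invariant. Each $1/e^2$ is one of
$$1,\qquad \frac{(1+q)^2}{D},\qquad \frac{q(1+q)^2}{D},\qquad \frac{(1+q)^3}{D}.$$
So the average of $h^2$ is an SOS polynomial in $x$ divided by a power of $D$. Also, $\hat g_i$ equals $g_i$ times a power of $q/D$.

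Hence, for $\ell\in\mathcal Q$, we have $D^j\bar\ell=s_0+\sum_is_ig_i$ with SOS $s_i$, as soon as $j$ exceeds a constant times one plus the degree of the multipliers. By boundedness, each term has degree at most $4j$.

Finally, the left-hand sides of (14a), (14b) and (14c) are, respectively,
$$D^d\big(\|\theta\|^p\bar w-1\big),\qquad D^d\big(M-\|\theta\|^p\bar w\big),\qquad(1+q)^{\nu+p/2}D^{d+1-p/2}\big(\mathcal L\bar w-k\tau\big).$$
For $d$ as stated, the corresponding representations have degree at most $4d+2\nu+4$, and so lie in $\Sigma_d[G]$. ∎
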